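# Inference of Diffusion Networks from Multiple Trees without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The network over which news or a disease spreads is usually reconstructed from infection times. Clocks are coarse, so a node may share its timestamp with the node that infected it. Gomez-Rodriguez & Schölkopf (2012) approximate the best $k$-edge network within a factor $1-1/e$, under a score that sums over all propagation trees. Their proof needs the times to order the nodes. We ask whether the guarantee needs this too. With one tie per cascade the score is no longer submodular, and their greedy algorithm can be held to half of the optimum. Nevertheless, for every fixed $\delta>0$ we give a randomized polynomial-time algorithm with ratio $1-1/e-\delta$ for arbitrary nonnegative edge weights. The constant is optimal. The main tool is a contention resolution scheme for directed forests in which forbidding cycles costs nothing.

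## 1. Introduction

A cascade tells us when each node was reached by a diffusion, but hides who passed it to whom. NetInf (Gomez-Rodriguez et al., 2010) scores a candidate network by the most likely propagation tree of each cascade. Gomez-Rodriguez & Schölkopf (2012) score it by the sum over all trees. This sum is a determinant, and if every possible transmission goes strictly forward in time, the matrix is triangular. The logarithm of the determinant is then submodular in the edge set, so the greedy algorithm attains a fraction $1-1/e$ of the optimum.

Two blogs may post on the same day, however, and two cases may be reported in the same week. Either could have infected the other. The possible transmissions then contain cycles, and the nodes can no longer choose their parents independently. How much harder does this make the inference problem?

**Our approach.** We show that the approximation threshold does not move, although the algorithm must change. We bound the score from above by a concave program and round its solution at random. Each node on its own retains a fraction $1-1/e$ of its fractional value, plus a surplus of order $y^2$ for each incoming edge of fractional value $y$. We prove that this surplus pays for breaking every cycle.

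The result applies to any sum of functions $\log\det(I+L)$, where $L$ is the weighted Laplacian of the chosen directed edges.

**Related work.** In undirected graphs the logarithm of the number of spanning trees is submodular, and greedy edge selection has ratio $1-1/e$ (Khosoussi et al., 2016; Li et al., 2018). The acyclic directed case is that of Gomez-Rodriguez & Schölkopf (2012). We know of no earlier guarantee for general directed graphs, although the acyclic result readily gives $(1-1/e)/2$ (Section 2). A separate line of work studies how many cascades determine a network when times are exact, noisy or absent (Abrahao et al., 2013; Hoffmann & Caramanis, 2019; Amin et al., 2014).

Our analysis uses contention resolution. The optimal constant is $1-1/e$ for choosing one item (Feige & Vondrák, 2006) and for general matroids (Chekuri et al., 2014). Directed forests are defined by two matroids, and composing the two schemes gives $(1-1/e)^2$. Theorem 3 obtains $1-1/e$ for them in graphs without parallel or opposite edges, and it allows opposite edges if they are sampled exclusively. Our selection rule at a single node is related to the exponential attenuation of Lee & Singla (2018) and the Poisson sampling of Bruggmann & Zenklusen (2022). Our upper bound uses the weight-shifting argument of Motzkin & Straus (1965).

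Section 2 defines the problem. Section 3 presents the algorithm and proves its guarantee. Section 4 evaluates the greedy algorithm on tied cascades, and Section 5 concludes.

## 2. Problem formulation

We recall the score of Gomez-Rodriguez & Schölkopf (2012), now allowing ties, and then state the problem.

**Data.** We are given a set $C$ of cascades on $N$ nodes. Cascade $c$ assigns a time $t_i^c$ to each node $i$ that it infects. Let $E$ be the set of ordered pairs of distinct nodes. A network is a set $G\subseteq E$. The edge $g=(i,j)$ *enters* $j$, and $\bar g=(j,i)$ is its reverse.

**Edge weights.** An external source infects any node with likelihood $\varepsilon$, and $f(t_j\mid t_i)$ is the pairwise transmission likelihood. Put $w_c(i,j)=f(t_j^c\mid t_i^c)/\varepsilon$ if both nodes are infected and $t_i^c\le t_j^c$, and put $w_c(i,j)=0$ otherwise. For the exponential model, and for any discrete delay with mass at zero, tied nodes have positive weights in both directions.

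**Score of a network.** A *branching* is an edge set with no directed cycle and at most one edge entering each node. Deleting the external source from a propagation tree leaves a branching. The summed likelihood of the trees, relative to the empty network, is therefore $Z(G;w_c)$, where

$$Z(G;w)=\sum_{\text{branchings }B\subseteq G}\ \prod_{g\in B}w(g).$$

The score is

$$F_C(G)=\sum_{c\in C}\log Z(G;w_c).$$

By the matrix tree theorem (Tutte, 1948), $Z(G;w)=\det(I+L)$, where $L$ is the weighted in-degree Laplacian of $G$. If the edges of positive weight form no cycle, then

$$Z(G;w)=\prod_j\Big(1+\sum_{i:(i,j)\in G}w(i,j)\Big). \tag{1}$$

**Effect of a tie.** Let $f(t_j\mid t_i)=e^{-(t_j-t_i)}$. Suppose $r$ is infected at time $0$, and $o$ and $z$ at time $1$. Starting from $G=\{(z,o)\}$, adding either $(r,o)$ or $(o,z)$ at most doubles $Z$. Adding both multiplies it by at least $1+1/(e\varepsilon)$. Thus the score is not submodular. Even its submodularity ratio (Das & Kempe, 2011) tends to zero with $\varepsilon$.

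**Network inference problem.** Given arbitrary rational weights $w_c:E\to\mathbb Q_{\ge0}$ and an integer $k\ge1$, approximate

$$\mathrm{OPT}=\max_{|G|\le k}F_C(G). \tag{2}$$

Throughout, $\gamma=1-1/e$. As a baseline, order the nodes and split $G$ into its forward and backward edges. Every branching splits accordingly, so $Z(G;w)\le Z(G^{\to};w)Z(G^{\leftarrow};w)$. Running the greedy algorithm on each direction and keeping the better result gives ratio $\gamma/2$.

## 3. Proposed algorithm

We first record the ratio to aim for. It follows from the reduction from maximum coverage indicated by Gomez-Rodriguez & Schölkopf (2012).

**Theorem 1.** *For every $\delta>0$, approximating (2) within $\gamma+\delta$ is NP-hard.*

*Proof.* Feige (1998) proved this statement for covering the most elements with $k$ sets. Create a node for each set and one more node $o$. For each element, create a cascade with weight $K$ on the edges into $o$ from the sets that contain it, and weight zero elsewhere. A choice that covers $n$ elements scores between $n\log(1+K)$ and $n\log(1+kK)$. Taking $K$ to be a large constant power of $k$ makes the ratio of these bounds as close to one as we wish. ∎

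### 3.1 Relaxation and rounding

**An upper bound.** Let $P$ be the polytope of vectors $y\in\mathbb R_{\ge0}^E$ with

$$\sum_{g\text{ enters }j}y_g\le1\quad\text{for all }j,\qquad y_g+y_{\bar g}\le1\quad\text{for all }g.$$

We define $y\log(1+z/y)$ to be zero at $y=0$.

**Lemma 2.** *For every network $G$ and weights $w\ge0$, some $y\in P$ supported on $G$ satisfies*

$$\log Z(G;w)\le\sum_{g\in G}y_g\log\big(1+w(g)/y_g\big).$$

*Proof.* Delete the edges of weight zero. Let $y$ maximize the right side among the points of $P$ supported on $G$. Each term has infinite slope at zero, so $y_g>0$ for all $g\in G$. Put

$$\sigma_g=\frac{y_g}{y_g+w(g)},\qquad \lambda_g=\sigma_g-1-\log\sigma_g .$$

Then $\lambda$ is the gradient of the right side at $y$, and $\log(1+z)\le\sigma_gz+\lambda_g$ for all $z\ge0$.

Say that two edges *conflict* if they enter the same node or are reverses of each other. Define $Z'(w)$ like $Z(G;w)$, but summing over all conflict-free subsets of $G$. Then $Z(G;w)\le Z'(w)$.

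If $g$ and $h$ conflict, $Z'$ is jointly affine in $w(g)$ and $w(h)$. If both weights are positive, we can therefore move one of them to zero, keeping $\sigma_gw(g)+\sigma_hw(h)$ fixed, without decreasing $Z'$. Repeating this gives weights $w'$ with a conflict-free support $M$. Hence

$$\log Z(G;w)\le\sum_{g\in M}\log(1+w'(g))\le\sum_{g\in G}\sigma_gw(g)+\sum_{g\in M}\lambda_g .$$

The indicator vector of $M$ lies in $P$, so optimality of $y$ gives $\sum_{g\in M}\lambda_g\le\sum_{g\in G}\lambda_gy_g$. Finally, $\sigma_gw(g)+\lambda_gy_g=y_g\log(1+w(g)/y_g)$. ∎

**The concave program.** A *pair* is a set $p=\{g,\bar g\}$, and its three nonempty subsets are its *options*. We use a variable $x_\omega\ge0$ for each option $\omega$, and a variable $y^c_{\omega,g}\ge0$ for each cascade $c$, option $\omega$ and edge $g\in\omega$. We maximize

$$U(x,y)=\sum_c\sum_\omega\sum_{g\in\omega}y^c_{\omega,g}\log\Big(1+\frac{w_c(g)\,x_\omega}{y^c_{\omega,g}}\Big) \tag{3}$$

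subject to the following constraints for all $p$, $\omega$, $c$ and $j$:

$$\sum_\omega|\omega|x_\omega\le k,\qquad\sum_{\omega\subseteq p}x_\omega\le1,\qquad\sum_{g\in\omega}y^c_{\omega,g}\le x_\omega,\qquad\sum_{g\text{ enters }j}\ \sum_{\omega\ni g}y^c_{\omega,g}\le1 .$$

Each term of (3) is the perspective of a concave function, so $U$ is concave. Given $G$ with $|G|\le k$, set $x_\omega=1$ on the nonempty sets $G\cap p$ and zero elsewhere, and take each $y^c$ from Lemma 2. This point is feasible, so

$$\max U\ge\mathrm{OPT}. \tag{4}$$

> **Algorithm 1.** Input: the weights $w_c$ and the budget $k$.
>
> 1. Compute a feasible, nearly optimal point $(x,y)$ of (3).
> 2. Independently for each pair $p$, draw $\omega_p=\omega$ with probability $x_\omega$ for each option $\omega\subseteq p$, and $\omega_p=\emptyset$ otherwise. Let $R=\bigcup_p\omega_p$.
> 3. Return $\hat G=R$ if $|R|\le k$. Otherwise return a uniformly random $k$-subset $\hat G$ of $R$.

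**Performance guarantee.** The analysis rests on the following theorem, which we prove in Sections 3.2 and 3.3.

**Theorem 3.** *Let $y\in P$. Let $A$ be a random edge set that, independently for each pair $\{g,\bar g\}$, contains only $g$ with probability $y_g$, only $\bar g$ with probability $y_{\bar g}$, and otherwise neither. There is a randomized rule that maps $A$ to a branching $B\subseteq A$ such that*

$$\Pr(g\in B)\ge(1-1/e)\,y_g\qquad\text{for every edge }g.$$

The constant is optimal, as one node with $n$ entering edges of value $1/n$ shows. The statement is false for multigraphs. If each edge of a directed triangle is replaced by $n$ independent copies of value $1/n$, the expected size of the largest branching tends to $3\gamma-\gamma^3<3\gamma$.

**Theorem 4.** *For any feasible point $(x,y)$ in step 1, Algorithm 1 returns at most $k$ edges, and*

$$\mathbb E\,F_C(\hat G)\ge\Big(1-\frac1e-\frac1{\sqrt{2k}}-\frac2k\Big)U(x,y).$$

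*Consequently, for every fixed $\delta>0$, a randomized polynomial-time algorithm for (2) has expected score at least $(1-1/e-\delta)\,\mathrm{OPT}$.*

*Proof.* Fix a cascade and omit its index. Given $R$, and independently of step 3, keep at most one edge from each pair. If $\omega_p=\omega$, keep $g\in\omega$ with probability $y_{\omega,g}/x_\omega$ and give it weight $\tilde w(g)=w(g)x_\omega/y_{\omega,g}$. Do this independently over the pairs, and call the result $A$.

The set $A$ is distributed as in Theorem 3 for the vector $y_g=\sum_{\omega\ni g}y_{\omega,g}$, which lies in $P$. Obtain $B$ from $A$ by that theorem, using fresh randomness.

A branching has at most one edge in each pair. Taking expectations term by term therefore gives

$$\mathbb E\big[Z(A\cap\hat G;\tilde w)\mid R,\hat G\big]\le Z(\hat G;w).$$

Every subset of $B\cap\hat G$ is a branching. By Jensen's inequality,

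$$\mathbb E\log Z(\hat G;w)\ge\mathbb E\log Z(A\cap\hat G;\tilde w)\ge\mathbb E\sum_{g\in B\cap\hat G}\log(1+\tilde w(g)). \tag{5}$$

Fix $g\in\omega\subseteq p$ with $y_{\omega,g}>0$. Given any value of $(A,B)$ with $g\in A$, the event $\omega_p=\omega$ has probability $y_{\omega,g}/y_g$. Thus

$$\Pr(\omega_p=\omega,\ g\in B)\ge\gamma\,y_{\omega,g}.$$

Let $Q=|R\setminus p|$, and write $z_+=\max(z,0)$. The variable $Q$ is a sum of independent variables in $[0,2]$ with $\mathbb EQ\le k$, so its variance is at most $2k$. Hence $\mathbb E(Q-k)_+\le\frac12\mathbb E|Q-\mathbb EQ|\le\sqrt{k/2}$. Given $R$, step 3 discards each of its edges with probability at most $(Q+2-k)_+/k$. Therefore

$$\Pr(\omega_p=\omega,\ g\in A\setminus\hat G)\le\Big(\frac1{\sqrt{2k}}+\frac2k\Big)y_{\omega,g}.$$

Subtract the second probability bound from the first, substitute into (5), and sum over the cascades. This proves the inequality.

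The ellipsoid method solves (3) to additive error $\eta$ in time polynomial in the input size and $\log(1/\eta)$ (Grötschel et al., 1988). Since $\mathrm{OPT}\ge\log(1+\max_{c,g}w_c(g))$, inequality (4) lets us reach $U\ge(1-\delta/2)\mathrm{OPT}$ in polynomial time. This suffices if $1/\sqrt{2k}+2/k\le\delta/2$. Otherwise $k=O(\delta^{-2})$, and we enumerate all networks with at most $k$ edges. ∎

### 3.2 Breaking cycles

We now prove Theorem 3. Each node selects at most one entering edge, and we then delete one edge from every cycle.

A rough calculation motivates the proof. A node can select $g$ with probability about $\gamma y_g+y_g^2/(2e)$. Schur's eigenvalue inequality gives $\operatorname{tr}Y^\ell\le\sum_gy_g^2$ for the matrix $Y=(y_{(i,j)})$ and $\ell\ge2$. For small $y$, we therefore expect at most about $\sum_gy_g^2\sum_{\ell\ge3}\gamma^\ell/\ell$ cycles. The last series is about $0.168$, while $1/(2e)\approx0.184$. The proof must also handle large values of $y$ and the dependence between opposite edges.

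**Selection rule.** Discard the edges with $y_g=0$. For $y\in[0,1]$, define

$$X(y)=\tfrac1{10}\big(y-\tfrac13\big)_+,\qquad\Gamma(y)=\frac y{2e}+X(y).$$

**Lemma 5.** *For $0<y\le1$ we have $(1-y)^{1/y}\le e^{-1}-\Gamma(y)$.*

*Proof.* Write $1-y/2-5y^2/24=(1-r_1y)(1-r_2y)$ with real $r_1,r_2$. Then $r_1+r_2=1/2$ and $r_1^2+r_2^2=2/3$, so $r_1^n+r_2^n\le n/(n+1)$ for all $n\ge1$. For $y<1$, it follows that

$$-\log\Big(1-\frac y2-\frac{5y^2}{24}\Big)\le\sum_{n\ge1}\frac{y^n}{n+1}=-1-\frac{\log(1-y)}y .$$

Thus $(1-y)^{1/y}\le e^{-1}(1-y/2-5y^2/24)$, and this also holds at $y=1$. Now use $y^2\ge\frac43(y-\frac13)_+$ and $5/(18e)>1/10$. ∎

Given $A$, draw independent numbers $\theta_g$, uniform on $(0,y_g)$ if $g\in A$ and on $(y_g,1)$ otherwise. The *clock* $\xi_g=-\log(1-\theta_g)/y_g$ is unconditionally exponential with rate $y_g$. Clocks from different pairs are independent. Give each node an independent dummy clock, so that its rate and the rates of the entering edges sum to one.

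Define $T_g\ge1$ by $e^{-T_g}=e^{-1}-\Gamma(y_g)$. An edge $g$ entering $j$ is *selected* if its clock is the smallest at $j$ and $\xi_g<T_g$. Then

$$\Pr(g\text{ selected})=y_g(1-e^{-T_g})=\gamma y_g+y_g\Gamma(y_g). \tag{6}$$

By Lemma 5, $\xi_g<T_g$ implies $\theta_g<y_g$, so all selected edges lie in $A$. The cycles they form are disjoint and have length at least three.

**Probability of a cycle.** Consider a cycle $K$ on distinct nodes $u_1,\dots,u_\ell$, with $\ell\ge3$ and edges $g_m=(u_{m+1},u_m)$. Indices are taken modulo $\ell$. The edge $h_m=\bar g_{m-1}$ also enters $u_m$. Put

$$y_m=y_{g_m},\qquad s_m=1-y_{h_m},\qquad q_m=y_m/s_m,\qquad W(K)=\prod_mq_m .$$

The degree constraints give $0<y_m\le s_m\le1$. Define

$$a(y,s)=1-e^{-s}+\Gamma(y).$$

**Lemma 6.** $\ \Pr(\text{all edges of }K\text{ are selected})\le W(K)\prod_ma(y_m,s_m)$.

*Proof.* Condition on $K\subseteq A$. This event has probability $\prod_my_m$ and forces $h_m\notin A$ for every $m$. The only remaining dependence between clocks at the nodes of $K$ is within *chords*, that is, pairs $\{g,\bar g\}$ joining nonconsecutive nodes of $K$.

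Let $\phi$ and $\psi$ be bounded nondecreasing functions. The two clocks of a chord are independent given $A$, and each is smaller when its edge is present. So the covariance of $\phi(\xi_g)$ and $\psi(\xi_{\bar g})$ is a nonnegative multiple of

$$\operatorname{Cov}(\mathbf 1_{g\in A},\mathbf 1_{\bar g\in A})=-y_gy_{\bar g}\le0.$$

The indicator that $g_m$ is selected is nondecreasing in every other clock at $u_m$. Making the two clocks of a chord independent, one chord at a time, can therefore only increase the probability that all the $g_m$ are selected. Afterwards the nodes of $K$ are independent. The probability in the lemma is thus at most

$$\prod_my_m\Pr(g_m\text{ selected}\mid g_m\in A,\ h_m\notin A)=\prod_m\Pr(g_m\text{ selected}\mid h_m\notin A).$$

Split the $m$th factor according to whether $\xi_{g_m}\le1$. Ignoring the clock of $h_m$ bounds the first part by

$$\int_0^1y_me^{-s_mt}\,dt=q_m(1-e^{-s_m}).$$

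The second part concerns an event of unconditional probability $y_m\Gamma(y_m)$. Since $\Pr(h_m\notin A)=s_m$, this part is at most $q_m\Gamma(y_m)$. ∎

**Charging cycles to edges.** Fix the decreasing sequence

$$v_3=\frac1{2e},\qquad v_4=0.0959,\qquad v_5=0.0555,\qquad v_\ell=\frac{0.77^\ell}\ell\quad(\ell\ge6),$$

and let $D_\ell=v_\ell-v_{\ell+1}$. A cycle $K$ of length $\ell$ charges its edge $g_m$ the amount

$$\chi(K,g_m)=W(K)\,s_m\Big[y_m\Big(\frac{D_\ell}{q_{m-1}}+v_{\ell+1}\Big)+X(y_m)\Big].$$

The surplus in (6) covers these charges.

**Lemma 7.** *Every edge $g$ satisfies $\sum_{K\ni g}\chi(K,g)\le y_g\Gamma(y_g)$.*

*Proof.* Write $g=(u_2,u_1)$, and start a random walk with $u_1,u_2$. After moving from $u_{m-1}$ to $u_m$, the walk moves to $i\ne u_{m-1}$ with probability

$$\frac{y_{(i,u_m)}}{1-y_{(u_{m-1},u_m)}},$$

and it halts with the remaining probability. The pair constraints make the denominator positive, and the degree constraints make these probabilities sum to at most one.

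Let $\pi_\ell$ be the probability that $u_1,\dots,u_\ell$ exist and are distinct. Let $\rho_\ell$ be the probability that, in addition, $u_{\ell+1}=u_1$. Then $\rho_\ell\le\pi_\ell-\pi_{\ell+1}$. Summing over the cycles of length $\ell$ with $g_1=g$, we have

$$\sum_K\frac{W(K)}{q_1}=\rho_\ell,\qquad\sum_K\frac{W(K)}{q_1q_\ell}\le\pi_\ell .$$

Since $s_1=y_g/q_1$, the total charge to $g$ is at most

$$y_g^2\sum_{\ell\ge3}\big(D_\ell\pi_\ell+v_{\ell+1}\rho_\ell\big)+y_gX(y_g)\sum_{\ell\ge3}\rho_\ell .$$

Each term of the first sum is at most $v_\ell\pi_\ell-v_{\ell+1}\pi_{\ell+1}$, so that sum is at most $v_3=1/(2e)$. The second sum is at most one. ∎

To show that the charges cover each cycle, we need an elementary inequality, proved in Section 3.3. Define

$$\beta_\ell(y,s)=\big[\ell s\,(D_\ell s+v_{\ell+1}y)\big]^{1/\ell}.$$

**Lemma 8.** *If $\ell\ge3$ and $0<y_m\le s_m\le1$ for $m=1,\dots,\ell$, then*

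$$\prod_ma(y_m,s_m)\le\prod_m\beta_\ell(y_m,s_m)+\sum_ms_mX(y_m).$$

*Proof of Theorem 3.* By the inequality of arithmetic and geometric means, followed by a cyclic shift of the $q_m$,

$$\sum_ms_my_m\Big(\frac{D_\ell}{q_{m-1}}+v_{\ell+1}\Big)\ge\ell\prod_m\Big[s_my_m\Big(\frac{D_\ell}{q_m}+v_{\ell+1}\Big)\Big]^{1/\ell}=\prod_m\beta_\ell(y_m,s_m).$$

Lemmas 6 and 8 now show that a cycle $K$ is selected with probability at most $\sum_{g\in K}\chi(K,g)$.

From each selected cycle $K$, delete one edge $g$, chosen with probability proportional to $\chi(K,g)$. The remaining selected edges form a branching $B\subseteq A$. By Lemma 7, an edge $g$ is deleted with probability at most $\sum_{K\ni g}\chi(K,g)\le y_g\Gamma(y_g)$. Equation (6) then gives $\Pr(g\in B)\ge\gamma y_g$. ∎

### 3.3 Proof of Lemma 8

**Reduction to one edge.** Let $(\mu,\kappa)=(0.82,\,0.73)$ if $\ell=3$, and $(\mu,\kappa)=(0.77,\,4/7)$ if $\ell\ge4$. We will show that

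$$1-e^{-s}+\frac y{2e}+\Big(1-\frac s\kappa\Big)X(y)\le\min\{\beta_\ell(y,s),\mu\}\qquad(0\le y\le s,\ 0<s\le1). \tag{7}$$

The left side equals $a(y,s)-sX(y)/\kappa$.

To see that (7) suffices, put $a_m=a(y_m,s_m)$ and $b_m=\min\{a_m,\beta_\ell(y_m,s_m),\mu\}$. Then $0\le a_m-b_m\le s_mX(y_m)/\kappa$, and $a_m\le a(1,1)<0.883$. Differentiating the product along the segment from $b$ to $a$ gives

$$\prod_ma_m-\prod_mb_m\le\sum_m(a_m-b_m)\int_0^1\big((1-t)\mu+0.883\,t\big)^{\ell-1}dt .$$

The integral is below $0.726$ for $\ell=3$. It is below $0.568$ for $\ell=4$ and decreases thereafter. So it is always below $\kappa$, and the lemma follows.

For fixed $s$, the right side of (7) is concave in $y$. Write $M_\ell(y)=\ell(D_\ell+v_{\ell+1}y)$, so that $\beta_\ell(y,s)^\ell=s^2M_\ell(y/s)$.

**Triangles.** Replace $1-s/\kappa$ in (7) by its positive part. This can only increase the left side, and makes it convex in $y$. It is then enough to check $y=0$ and $y=s$. We have $M_3(0)>0.264$ and $M_3(1)>0.82^3$.

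At $y=0$ the left side is below $\mu$, so it suffices to show that $\phi(s)=(1-e^{-s})^3/s^2$ is at most $0.264$. The function

$$\frac{s\phi'(s)}{\phi(s)}=\frac{3s}{e^s-1}-2$$

is decreasing, and its value at $s=3/4$ lies in $(0,0.02)$. Hence, on $(0,1]$,

$$\phi(s)\le\phi(3/4)\,(4/3)^{0.02}<0.2612\cdot1.006<0.264 .$$

At $y=s$ the right side is at least $0.82\,s^{2/3}$. Let

$$\psi(s)=s^{-2/3}\Big(1-e^{-s}+\frac s{2e}\Big).$$

Its derivative has the sign of $(3s+2)e^{-s}+s/(2e)-2$. This expression is concave on $[0,1]$, vanishes at $0$, and equals $5.5/e-2>0$ at $1$. So $\psi$ is increasing, and $\psi\le\psi(1)<0.817$.

The term in $X$ is nonzero only for $1/3<s<0.73$. There $\psi(s)\le\psi(0.73)<0.805$, and

$$\tfrac1{10}\big(s-\tfrac13\big)\big(1-\tfrac s{0.73}\big)<0.0054<0.012\,s^{2/3}.$$

In either case the left side is at most $0.817\,s^{2/3}$.

**Longer cycles.** Let $\ell\ge4$ and $\gamma_1=\gamma+1/(6e)$. We first verify that

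$$M_\ell(0)\ge\gamma^\ell,\qquad M_\ell(1/3)\ge\gamma_1^\ell,\qquad M_\ell(1)\ge0.77^\ell. \tag{8}$$

The table covers $\ell=4$ and $\ell=5$. Values of $M_\ell$ are rounded down and powers are rounded up.

| $\ell$ | $M_\ell(0)$ | $\gamma^\ell$ | $M_\ell(1/3)$ | $\gamma_1^\ell$ | $M_\ell(1)$ | $0.77^\ell$ |
|---|---|---|---|---|---|---|
| 4 | 0.1616 | 0.1597 | 0.2356 | 0.2313 | 0.3836 | 0.3516 |
| 5 | 0.1038 | 0.1010 | 0.1617 | 0.1604 | 0.2775 | 0.2707 |

For $\ell\ge6$, note that $\gamma/0.77<0.821$, that $\gamma_1/0.77<0.901$, and that

$$\frac{M_\ell(y)}{0.77^\ell}=1-0.77\,(1-y)\frac\ell{\ell+1}.$$

At $y=0$ this ratio exceeds $0.32>0.821^6$ for $\ell=6,7$, and it always exceeds $0.23>0.821^8$. At $y=1/3$ it equals $0.56>0.901^6$ for $\ell=6$, and it always exceeds $0.486>0.901^7$. At $y=1$ it equals one. This proves (8).

The left side of (7) is linear in $y$ on each side of $1/3$. We therefore need only check $y=0$, $y=1/3$ (when $s\ge1/3$) and $y=s$. Since $M_\ell$ is increasing and $s^{2/\ell}\ge\sqrt s$, the bounds (8) show that the right side at these points is at least

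$$\gamma\sqrt s,\qquad\gamma_1\sqrt s,\qquad0.77\sqrt s,$$

respectively.

If $s\le1/3$, the left side is at most $s\le0.58\sqrt s$ at $y=0$, and at most $1.19s\le0.69\sqrt s$ at $y=s$. Both bounds suffice.

If $s\ge1/3$, put $d=1-s\le2/3$. Then

$$1-e^{-s}\le\gamma-\frac1e\Big(d+\frac{d^2}2\Big),\qquad\sqrt s\ge1-\frac12\Big(d+\frac{d^2}2\Big).$$

The first bound comes from the series for $e^d$, and the second follows by squaring. Since $1/e>\gamma_1/2>\gamma/2$, they settle $y=0$ and $y=1/3$. At $y=s$, the left side of (7) is at most

$$\gamma-\frac{d+d^2/2}e+\frac{1-d}{2e}+\frac1{10}\Big(\frac23-d\Big)\frac{7d-3}4\le0.767-0.36d-0.35d^2 .$$

The right side is at least $0.77-0.385d-0.1925d^2$. The difference is $0.003-0.025d+0.1575d^2$, which is positive because its discriminant is negative. This proves (7), and with it Lemma 8. ∎

## 4. Worst-case evaluation

We now show that the greedy algorithm does not share the guarantee of Theorem 4. It adds an edge of largest marginal gain $k$ times. On tied data it could compute the gains from the true score, or it could ignore cycles and use the product formula (1).

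**Theorem 9.** *Neither version of the greedy algorithm has a worst-case ratio above $1/2$. This holds even for the exponential model, with at most three nodes and one tie per cascade.*

*Proof.* Take nodes $o,r_1,\dots,r_n,z_1,\dots,z_n$, budget $k=2n$, and $f(t_j\mid t_i)=e^{-(t_j-t_i)}$. There are two kinds of cascades.

- For every $(i,j)$, one cascade infects $r_i$ at time $0$, and $z_j$ and $o$ at time $1$.
- For every $j$, one cascade infects $z_j$ at time $0$ and $o$ at time $1$.

Put $\Lambda_0=\log(1+1/\varepsilon)$ and $\Lambda_1=\log(1+1/(e\varepsilon))$. Take $\varepsilon$ small enough that $\Lambda_1>n\log2$. The $2n$ edges $(r_i,o)$ and $(o,z_j)$ show that

$$\mathrm{OPT}\ge n^2(\Lambda_0+\Lambda_1).$$

In either version, an edge $g$ gains at most $\log(1+w_c(g))$ in cascade $c$. As long as only edges $(z_j,o)$ have been chosen, a further such edge gains $n\Lambda_0+\Lambda_1$, while any other edge gains at most $n\Lambda_0$. Both versions therefore begin with the $n$ edges $(z_j,o)$.

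Under the true score, an edge $(r_i,o)$ or $(o,z_j)$ now gains at most $n\log2$. This remains true after edges $(r_i,z_j)$ are added, and each of those gains $\Lambda_1$. The algorithm adds $n$ of them and ends with score $n^2\Lambda_0+2n\Lambda_1$.

Under formula (1), each edge $(o,z_j)$ appears to gain $n\Lambda_0$, more than any other kind of edge. The algorithm adds all $n$ of them, and its true score is $n^2\log(1+2/\varepsilon)+n\Lambda_1$.

In both cases, let $\varepsilon\to0$ and then $n\to\infty$. ∎

## 5. Conclusions

The temporal order of a cascade makes the multiple-tree score submodular, but the ratio $1-1/e$ does not depend on it. A concave relaxation with randomized rounding comes arbitrarily close to that ratio for all nonnegative weights, while one tie per cascade can cost the greedy algorithm half of the optimum.

Our guarantee concerns the score and makes no claim about recovering the true network. We have run no experiments, and solving (3) is more expensive than a greedy pass. We leave open whether a combinatorial algorithm of comparable speed to the greedy one attains the same ratio.
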